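# ωPAP Priors: A de Finetti Theorem, up to Absolute Continuity, for Stateless Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Finetti's theorem suggests that an exchangeable sampler never needs mutable state: one can draw a random distribution once and return a closure that samples from it. We ask when this is possible in the ωPAP model of Huot, Lew, Mansinghka and Staton. For priors over distributions on $\mathbb R^m$, we answer the question up to absolute continuity, or equivalently up to arbitrarily small total variation error. Almost every realization must be a PAP measure, the finite marginals must have densities on analytic manifolds, and a *rank* computed from local dimensions must be finite. In the same sense, the rank and one further bit determine how many real samples must be drawn before the closure is returned.

The Dirichlet process with an absolutely continuous base has infinite rank, and is singular to every prior that a program implements. By contrast, every prior on lower semicontinuous densities, including every Dirichlet process mixture of Gaussians, is implemented exactly with one initial sample. An example shows that absolute continuity cannot be replaced by equality in general. Our constructions assume that all partial PAP functions are available as primitives. Our impossibility results hold for any choice of PAP primitives.

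## I. Introduction

This paper studies the random distributions expressible in the higher-order, recursive probabilistic language of Huot et al. [1], whose primitives are piecewise analytic under analytic partition (PAP) [2]. They show that a program of type $\mathbf{real}^m$ has a density on a countable union of manifolds. One type higher, a program of type $1\to\mathbf{real}^m$ makes some random choices and returns a sampler. It therefore describes a random probability measure, whose law is a *prior*. Which priors arise in this way, and how many real numbers must the program draw before it returns?

### A. Eliminating State

Consider the Blackwell–MacQueen urn [3]:

```python
seen = []
def urn():
    if sample() * (len(seen) + 1) < 1:
        x = sample()
    else:
        x = uniform_choice(seen)
    seen.append(x)
    return x
```

Its outputs are exchangeable, so they are independent given a random measure, here a Dirichlet process. Freer and Roy [4] made this observation into a program transformation: in the bit model, every computable exchangeable sequence of reals has a computable stateless form. Quasi-Borel spaces also have a de Finetti theorem [5].

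Both settings can split one uniform sample into infinitely many independent ones, which a PAP function cannot do. This alone does not settle our question. Programs can recurse, closures can draw fresh samples, and many infinite-dimensional priors turn out to fit into one real number.

### B. Counting Dimensions

The answer separates the manifolds that carry a random measure from its density on them. Each continuous degree of freedom in the manifolds costs one sample. The whole density costs at most one more.

To count the former, we compare the dimension of $n$ observations before and after conditioning on the random measure. The supremum of the difference is the *rank*.

| Prior | Rank | Initial samples |
|---|---|---|
| Dirichlet process, uniform base | $\infty$ | impossible |
| Squared-exponential Gaussian process, no noise | $\infty$ | impossible |
| $N\ge2$ uniform atoms, Dirichlet weights | $N$ | $N+1$, up to a density |
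| Dirichlet process mixture of Gaussians | $0$ | $1$, exactly |
| The same Gaussian process, with Gaussian noise | $0$ | $1$, exactly |

### C. Summary

- We define the rank and prove that it bounds the number of initial samples from below (Theorem III.2).
- We characterize the priors that have a density with respect to a PAP prior, and determine the optimal number of samples (Theorem IV.1).
- We give an exact characterization for dominated models (Theorem IV.3), and show that the density cannot be removed in general (Proposition IV.4).

## II. ωPAP Priors

Write $I=(0,1)$, $\lambda$ for Lebesgue measure in any dimension, and $H^d$ for Hausdorff measure. On $\mathbb R^0$, $\lambda$ is the unit mass.

A *prior* is a Borel probability measure $\Pi$ on the space $\mathcal P$ of probability measures on $\mathbb R^m$. Throughout, $P\sim\Pi$, and $X_1,X_2,\dots$ are independent with law $P$ given $P$. We write $\mu_n$ for the law of $X_{1:n}$. The marginals $\mu_n$ determine $\Pi$ [6].

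### A. Priors Implemented by Programs

Recall from [1], [2] that an *analytic set* is cut out of an open set by finitely many analytic inequalities. A *c-analytic set* is a countable union of these. A function is *PAP* if its domain has a countable partition into analytic sets, on each of which it is the restriction of an analytic function.

An analytic function on an open set is PAP. Conversely, a PAP function is analytic on an open subset of full measure in its domain. This holds because a nonzero analytic function on a connected open set has a null zero set [7].

**Definition II.1 (PAP kernel).** Let $A\subseteq\mathbb R^k$ be open. A *PAP kernel* on $A$ is a countable sum
$$K_a=\sum_l F_l(a,\cdot)_*\big(v_l(a,\cdot)\lambda\big),$$
where $F_l$ and $v_l\ge0$ are PAP on a c-analytic subset of $A\times\mathbb R^{d_l}$. For $k=0$ we call it a *PAP measure*.

**Definition II.2 (PAP prior).** A prior is *PAP* if it is a countable sum
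$$\Pi=\sum_i(a\mapsto K^i_a)_*(w_i\lambda).$$
Here $w_i>0$ is analytic on an open set $A_i\subseteq\mathbb R^{k_i}$, and $K^i$ is a PAP kernel on $A_i$ with $K^i_a\in\mathcal P$ for almost every $a$. The prior *uses at most $k$ draws* if we can take every $k_i\le k$.

A closed program $t:1\to\mathbf{real}^m$ *implements* $\Pi$ if, for every $n\ge0$, the program
$$t_n\;=\;\mathbf{let}\ f=t\ \mathbf{in}\ \langle f\star,\dots,f\star\rangle\qquad(n\text{ calls})$$
denotes $\mu_n$. Both $t$ and its closure may use recursion, higher-order functions, $\mathbf{sample}$ and $\mathbf{score}$.

**Proposition II.1.** *If $t$ implements $\Pi$, then $\Pi$ is PAP. If $t$ samples at most $k$ times before returning, then $\Pi$ uses at most $k$ draws.*

*Proof.* In the weighted sampler semantics of [1], $t$ denotes an ωPAP map
$$\Omega\to\mathbf L\big(((1\Rightarrow\mathbf S\mathbb R^m)+1)\times[0,\infty)\times\Omega\big).$$
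Restrict it to traces in $I^i$. The traces that are fully consumed and yield a closure form a c-analytic set. On this set the weight $w_i$ is PAP and the closure is a plot. Discarding a null set and the traces of weight zero leaves an open set $A_i$ on which $w_i$ is positive and analytic. Uncurrying the plot and repeating the argument for the closure's traces gives a PAP kernel $K^i$.

A complete trace of $t_n$ splits uniquely into a trace of $t$ and $n$ traces of the closure. Hence $\mu_n=\sum_i\int (K^i_a)^{\otimes n}w_i(a)\,da$. Taking total masses for $n=0,1,2$ shows that the mass of $K^i_a$ has mean one and variance zero. The law of $K^i_a$ is thus a prior with marginals $\mu_n$, so it equals $\Pi$. ∎

Our constructions need only a very simple kind of program.

**Definition II.3 (basic prior).** For $k\ge1$, a prior is *basic with $k$ draws* if it is implemented by

```
let a = sample^k in
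fun _ -> let b = sample^(m+1) in F(a, b)
```

where $F$ is analytic on an open subset of full measure in $I^k\times I^{m+1}$.

As in the definability theorem of [1], we allow such an $F$ as a primitive. Basic priors with $k$ draws are closed under countable mixtures: split the range of $a_1$ into intervals and rescale. We may also increase $k$ by adding unused draws.

### B. Patches and Local Dimension

A *$d$-patch* is an analytic embedding $\varphi:I^d\to\mathbb R^N$. A finite measure is *stratified* if it is a countable sum of measures $\varphi_*(h\lambda)$, with $\varphi$ a patch and $h\ge0$ Borel. Equivalently, it has a density with respect to an s-Hausdorff measure [1] whose manifolds are analytic.

The *local dimension* of a finite measure is
$$\dim(\mu,x)=\liminf_{n\to\infty}-\tfrac1n\log_2\mu\big(B(x,2^{-n})\big).$$
It is Borel in $(\mu,x)$ and finite for $\mu$-almost every $x$.

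**Lemma II.2.**

1. *If $\nu\ll\mu$ are finite, then $\dim(\nu,\cdot)=\dim(\mu,\cdot)$ holds $\nu$-almost everywhere.*
2. *If $\mu$ is stratified, then $\dim(\mu,\cdot)=d$ almost everywhere for each summand on a $d$-patch. In particular, the restriction of $\mu$ to $\{\dim(\mu,\cdot)=d\}$ is $\ll H^d$ and is carried by countably many $d$-patches.*
3. *If $\mu$ is stratified and $H^d(E)=0$, then $\dim(\mu,x)<d$ for $\mu$-almost every $x\in E$. In particular, $\dim(\mu,\cdot)\le d$ almost everywhere on any analytic image of an open subset of $\mathbb R^d$.*

**Definition II.4 (dictionary).** A *dictionary* on an open set $A$ is a countable family of analytic maps $b_j:O_j\times I^{e_j}\to\mathbb R^m$, where $O_j\subseteq A$ is open and every $b_j(a,\cdot)$ is a patch. Put $Q_j(a)=b_j(a,\cdot)_*\lambda$ for $a\in O_j$, and $Q_j(a)=0$ otherwise.

**Lemma II.3.** *Every PAP measure is a countable sum of measures $c\,\varphi_*\lambda$, with $c\ge0$ constant and $\varphi$ a patch. Every PAP kernel with values almost everywhere in $\mathcal P$ satisfies*
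$$K_a=\sum_jc_j(a)Q_j(a)\quad\text{for almost every }a,$$
*for some dictionary, with $c_j$ continuous and positive on $O_j$ and zero elsewhere.*

**Lemma II.4.** *Let $(\beta_j)$ be a countable family of patches, closed under restricting to dyadic subcubes and rescaling, and let $Q_j=(\beta_j)_*\lambda$. If $\nu$ is a finite PAP measure and $\nu\ll\sum_jQ_j$, then $\nu=\sum_jc_jQ_j$ for constants $c_j\ge0$.*

**Corollary II.5.** *A finite measure $\nu\ll\lambda$ is PAP if and only if it has a lower semicontinuous density.*

The proofs are in Appendix A.

## III. Reasoning about Captured Samples

### A. The Rank of a Prior

**Definition III.1 (tame prior).** A prior is *tame* if $P$ is almost surely a PAP measure and every $\mu_n$ is stratified.

By Lemma II.3, the second condition holds whenever each $\mu_n$ is denoted by a program. This is the case for stateful samplers such as the urn.

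**Definition III.2 (rank).** Put $r_0=0$ and
$$r_n=\dim(\mu_n,X_{1:n})-\sum_{i\le n}\dim(P,X_i),\qquad R=\sup_n r_n.$$
We call $R$ the *rank*. Put $\chi=0$ if, for some $n$, the posterior $\Pi(\cdot\mid X_{1:n})$ has an atom at $P$. Otherwise put $\chi=1$.

Both $R$ and $\chi$ are random variables. The event $\chi=0$ says that finitely many observations narrow $P$ down to countably many candidates.

**Lemma III.1.** *Up to null sets, $\{\chi=0\}$ is a countable union of events $\{P=f(X_{1:n})\}$ with $f$ Borel, and it contains every such event. If $\Pi'\ll\Pi$, then $r_n$ and $\chi$ computed for $\Pi'$ agree, almost surely under $\Pi'$, with those computed for $\Pi$.*

*Proof.* The set of $(y,p)$ with $\Pi(\{p\}\mid y)>0$ is Borel and has countable sections. By the Lusin–Novikov theorem [8], countably many Borel graphs cover it. Conversely, conditioning on $y=X_{1:n}$ shows that the event
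$$P=f(y)\quad\text{and}\quad\Pi(\{f(y)\}\mid y)=0$$
is null. Applying this description to both priors gives the invariance of $\chi$. The invariance of $r_n$ follows from Lemma II.2(1), since $\mu'_n\ll\mu_n$. ∎

**Theorem III.2 (lower bound).** *Every PAP prior is tame and has $R<\infty$ almost surely. If it uses at most $k$ draws, then $R+\chi\le k$ almost surely.*

*Proof.* By Lemma III.1 it suffices to treat one normalized summand of Definition II.2. So let $P=K_a$, with $a\sim w\lambda$ in $\mathbb R^k$. Every $K_a$ is a PAP measure, because sections of PAP functions are PAP.

Expand $K$ as in Lemma II.3. Given $a$, we can generate $X_i$ by choosing $j_i$ with probability $c_{j_i}(a)$, choosing $t_i$ uniformly, and setting $X_i=b_{j_i}(a,t_i)$. By Lemma II.2(2), $\dim(P,X_i)=e_{j_i}$.

Fix $j_1,\dots,j_n$ and put $e=\sum_i e_{j_i}$. Then $X_{1:n}=\Psi(a,t_{1:n})$ for an analytic map $\Psi$ on an open subset of $\mathbb R^{k+e}$. Summing over the indices and applying Lemma A.3 shows that $\mu_n$ is stratified. Lemma II.2 now shows that $r_n$ is an integer and that $r_n\le k$.

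By the area formula [9], $\Psi$ maps the set where its derivative is not injective to an $H^{k+e}$-null set. By Lemma II.2(3), almost surely on $\{r_n=k\}$ the map $\Psi$ is an immersion at $(a,t_{1:n})$. Such points are covered by countably many open sets on which $\Psi$ is an embedding. So on this event $a$, and hence $P$, is given by one of countably many Borel functions of $X_{1:n}$. Thus $R=k$ forces $\chi=0$. ∎

**Corollary III.3.** *A prior with $R=\infty$ almost surely is singular to every PAP prior.*

*Proof.* Otherwise some prior is absolutely continuous with respect to both. By Lemma III.1 its rank would be both finite and infinite. ∎

### B. Priors That Need State

**Example III.1 (Dirichlet process).** Let $P=\sum_jw_j\delta_{a_j}$, where the $a_j$ are independent of the weights and are i.i.d. with a Lebesgue density on $\mathbb R$. Given the pattern of ties in $X_{1:n}$, the distinct values are i.i.d. with that density. Since $\dim(P,X_i)=0$, the number $r_n$ counts distinct values, and $R$ is the number of atoms.

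Dirichlet processes with such a base are therefore singular to every prior implemented by a program, although they are tame. With $N\ge2$ atoms and Dirichlet weights, $R=N$. The posterior of the weights is then absolutely continuous, so $\chi=1$.

**Example III.2 (memoization).** No program returns a deterministic closure whose values at $1,2,3,\dots$ are independent uniform variables $a_j$. Calling it at a geometric index would implement $\sum_j2^{-j}\delta_{a_j}$.

**Example III.3 (Gaussian processes).** Let $f$ be a Gaussian process with squared-exponential covariance, and let $X_i=(U_i,f(U_i))$ with $U_i$ uniform. Since $f$ is almost surely smooth, $\dim(P,X_i)=1$. The covariance matrix at distinct inputs is nonsingular, so $\mu_n$ has a density on $\mathbb R^{2n}$. Thus $r_n=n$, and no program returns $f$ as a closure.

## IV. Reasoning about State Elimination

### A. A de Finetti Theorem

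Up to absolute continuity, Theorem III.2 lists all the obstructions.

**Theorem IV.1.** *For a prior $\Pi$ and an integer $k\ge1$, the following are equivalent:*

1. *$\Pi$ has a density with respect to a PAP prior that uses at most $k$ draws.*
2. *$\Pi$ has a density with respect to a basic prior with $k$ draws.*
3. *$\Pi$ is a total variation limit of basic priors with $k$ draws.*
4. *$\Pi$ is tame and $R+\chi\le k$ almost surely.*

*With no bound on the draws, the following are equivalent: $\Pi$ has a density with respect to a PAP prior; $\Pi$ is a total variation limit of basic priors; $\Pi$ is tame and $R<\infty$ almost surely.*

The approximation in (3) is strong. For each $\varepsilon>0$, one program can be coupled with the given process so that their entire infinite output sequences agree with probability at least $1-\varepsilon$.

The proof is in Appendix B. Its main part, from (4) to (2), has three steps:

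- Once $r_n$ reaches $R$, the first $n$ observations determine manifolds that carry all of $P$.
- Fixing some coordinates of these observations leaves $R$ free parameters.
- The measure $P$ is then a mixture of dictionary entries. Its weights only need to be continuous in the captured samples, since a strict inequality between continuous functions defines an open set, and open sets are valid PAP domains.

Finite rank also has a statistical meaning that does not mention dimension. Let $\pi_n=\mathbb E[P\mid X_{1:n}]$ be the predictive distribution.

**Proposition IV.2.** *For a tame prior, the events $\{R<\infty\}$ and $\{P\ll\pi_n\text{ for some }n\}$ agree almost surely.*

This is also proved in Appendix B.

### B. Exact Implementation

For dominated models, no density or approximation is needed.

**Theorem IV.3.** *Suppose $P\ll\rho$ almost surely, for a fixed σ-finite measure $\rho$. The following are equivalent:*

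1. *$\Pi$ is PAP.*
2. *$\Pi$ is basic with one draw.*
3. *$P$ is almost surely a PAP measure.*

*For $\rho=\lambda$, condition (3) says that $P$ almost surely has a lower semicontinuous density.*

The proof is in Appendix C. Countable mixtures of nondegenerate Gaussians have lower semicontinuous densities. So do the distributions of Example III.3 once Gaussian noise is added to $f(U_i)$. Every prior on either class is therefore implemented exactly with one draw.

Without domination, exactness can fail even at rank one.

**Proposition IV.4.** *There is a prior on two-point distributions on $\mathbb R$ such that every $\mu_n$ is a PAP measure and $R+\chi=1$, but the prior is not PAP.*

*Proof.* Let $C\subset I$ be compact and nowhere dense, with $\lambda(C)>0$. Let $J_1,J_2,\dots$ be the components of $I\setminus C$. Choose positive $p_l\to\infty$ with $\sum_l p_l\lambda(J_l)<\infty$. Draw $\theta$ with density proportional to $1_C+\sum_lp_l1_{J_l}$, and put
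$$P=w\,\delta_\theta+(1-w)\,\delta_0,\qquad w=\begin{cases}1/4&\theta\in C,\\ 1/2&\theta\notin C.\end{cases}$$

The measure $\mu_n$ consists of an atom and finitely many measures on segments. Each of the latter has density $c\,1_C+c'\sum_lp_l1_{J_l}$ with $c,c'>0$. Only finitely many $l$ have $c'p_l<c$. Setting the density to zero at the endpoints of those $J_l$ makes it lower semicontinuous, so $\mu_n$ is PAP. The first nonzero observation raises $r_n$ to its final value $1$ and determines $P$. Hence $R=1$ and $\chi=0$.

Suppose the prior were PAP, and expand each of its kernels by Lemma II.3. For almost every $a$,
$$K_a(\{0\})=\sum_{j:\,e_j=0}c_j(a)\,1[b_j(a)=0].$$
By Lemma A.2, this agrees almost everywhere with a lower semicontinuous function. So $\{a:K_a(\{0\})>2/3\}$ is open up to a null set. Restricting to these open sets shows that $\mathbb E[1_C(\theta)P]$ is a PAP measure, and hence so is its restriction to $I$.

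That restriction has density a positive multiple of $1_C$. But a nonzero lower semicontinuous density is positive on an interval, and every interval meets the complement of $C$ in positive measure. This contradicts Corollary II.5. ∎

## V. Related Work and Discussion

**Summary.** Up to absolute continuity, the PAP priors are the tame priors of finite rank, and $R+\chi$ measures how many reals their closures must capture. For dominated models the characterization is exact. We have no intrinsic exact criterion for undominated priors, and Proposition IV.4 shows that one would need a further condition. The primitives in our constructions depend on the prior and need not be computable.

**De Finetti theorems for programs.** The closest results are those of Freer and Roy [4], to whom the reading of de Finetti's theorem as state elimination is due, and of Heunen et al. [5]. Staton et al. [10] study the equational theory of the Beta–Bernoulli process. These works contain no dimension obstruction. To our knowledge, the question has not been considered for PAP programs.

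**Implementing nonparametric priors.** Church builds the Dirichlet process using memoization [11], and LazyPPL uses laziness [12]. Goubault-Larrecq, Jia and Théron [13] implement it from the infinite product of the base measure. LazyHMC [14] extends piecewise analyticity to lazy, infinite-dimensional programs. Corollary III.3 shows that the language of [1] needs some such extension, whatever PAP primitives it has.

**Base measures.** Hausdorff base measures appear in Radul and Alexeev [15] and in [1], and Saad [16] uses geometric measure theory to condition programs. Theorem IV.1 can be read as a base measure theorem one type higher. Lemma A.3 is a fibred version of the constant rank argument in the appendix of [1].

**Domination and rank.** Berti, Pratelli and Rigo [17] characterize when $P$ is dominated by a fixed measure. They also show that absolutely continuous marginals can have a singular directing measure. Proposition IV.2 instead concerns domination after finitely many observations. The definition of $R$ borrows an idea from model theory, where a canonical base is recovered from a long enough sequence of independent realizations [18].

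## References

[1] M. Huot, A. K. Lew, V. K. Mansinghka, S. Staton, "ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs," LICS, 2023.

[2] W. Lee, H. Yu, X. Rival, H. Yang, "On correctness of automatic differentiation for non-differentiable functions," NeurIPS, 2020.

[3] D. Blackwell, J. B. MacQueen, "Ferguson distributions via Pólya urn schemes," *Ann. Statist.*, 1973.

[4] C. E. Freer, D. M. Roy, "Computable de Finetti measures," *Ann. Pure Appl. Logic*, 2012.

[5] C. Heunen, O. Kammar, S. Staton, H. Yang, "A convenient category for higher-order probability theory," LICS, 2017.

[6] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[7] B. Mityagin, "The zero set of a real analytic function," arXiv:1512.07276.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[9] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

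[10] S. Staton, D. Stein, H. Yang, N. Ackerman, C. Freer, D. Roy, "The Beta-Bernoulli process and algebraic effects," ICALP, 2018.

[11] N. Goodman, V. Mansinghka, D. Roy, K. Bonawitz, J. Tenenbaum, "Church: a language for generative models," UAI, 2008.

[12] S. Dash, Y. Kaddar, H. Paquet, S. Staton, "Affine monads and lazy structures for Bayesian programming," POPL, 2023.

[13] J. Goubault-Larrecq, X. Jia, C. Théron, "A domain-theoretic approach to statistical programming languages," arXiv:2106.16190.

[14] M.-N. Crăciun, C.-H. L. Ong, T. Schrijvers, S. Staton, "LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs," arXiv:2608.08588.

[15] A. Radul, B. Alexeev, "The base measure problem and its solution," AISTATS, 2021.

[16] F. A. Saad, "Bayes rule for conditioning probabilistic programs," arXiv:2610.10792.

[17] P. Berti, L. Pratelli, P. Rigo, "Exchangeable sequences driven by an absolutely continuous random measure," *Ann. Probab.*, 2013.

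[18] A. Pillay, *Geometric Stability Theory*, Oxford University Press, 1996.

[19] E. Michael, "Continuous selections I," *Ann. of Math.*, 1956.

[20] P. R. Halmos, L. J. Savage, "Application of the Radon–Nikodym theorem to the theory of sufficient statistics," *Ann. Math. Statist.*, 1949.

## Appendix A: Measures on Patches

We use one covering fact repeatedly. Up to a null set, a union of open sets is a countable disjoint union of open dyadic cubes, each contained in one of the sets.

*Proof of Lemma II.2.* By the Lebesgue–Besicovitch theorem [9], $\nu(B(x,\varepsilon))/\mu(B(x,\varepsilon))$ has a finite positive limit for $\nu$-almost every $x$. This gives (1). It also reduces (2) to the measure $\varphi_*\lambda$, for which small balls around a point of the patch have mass comparable to $\varepsilon^d$. For (3), summands of dimension at least $d$ give no mass to $E$, and an analytic image of an open subset of $\mathbb R^d$ is $H^{d+1}$-null. ∎

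**Lemma A.1.** *A lower semicontinuous $h:I^d\to[0,\infty]$ is almost everywhere a countable nonnegative combination of indicators of open dyadic cubes.*

*Proof.* On each open dyadic cube of level $n$, let $h_n$ be the infimum of $\min(h,n)$ over that cube. Off the dyadic grid, $h_n$ increases to $h$. Now sum the increments. ∎

**Lemma A.2.** *Let $\gamma$ be analytic on an open set, and let $M$ be the image of a patch. Then $\gamma^{-1}(M)$ differs from its interior by a null set.*

*Proof.* Cover $M$ by countably many open sets $V$ in which it is the zero set of an analytic function $g$. On each component of $\gamma^{-1}(V)$, the function $g\circ\gamma$ vanishes either everywhere or on a null set. ∎

A *fibred patch* is a patch $\psi(s,t)=(\alpha(s),\beta(s,t))$ on $I^d\times I^e$ such that $\alpha$ and every $\beta(s,\cdot)$ are patches.

**Lemma A.3.** *Let $G=(G_1,G_2)$ be an analytic map from an open set to $\mathbb R^p\times\mathbb R^q$, and let $w\ge0$ be Borel. Then $G_*(w\lambda)$ is a countable sum of measures $\psi_*(h\lambda)$, with $\psi$ a fibred patch. If $w$ is continuous, each $h$ can be taken constant.*

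*Proof.* On each component of the domain, $G$ and $G_1$ attain their maximal ranks, say $d+e$ and $d$, on an open set of full measure. Work near a point of this set.

The analytic constant rank theorem writes $G$ as a coordinate projection followed by an embedding $\iota$. The first component of $\iota$ has constant rank $d$. A second application of the theorem gives coordinates $(s,t,u)$ in a cube in which $G=(\alpha(s),\beta(s,t))$, a fibred patch.

Partition the domain, up to a null set, into open cubes lying in such charts. For each cube, change variables and integrate out $u$ to obtain $h(s,t)$. If $w$ is continuous, the integrand is lower semicontinuous, and so is $h$ by Fatou's lemma. Apply Lemma A.1 and rescale the cubes. ∎

*Proof of Lemma II.3.* Discard null sets so that each $F_l$ and $v_l$ is analytic on an open set. For measures, apply Lemma A.3 with $p=0$.

For kernels, apply it to $G(a,b)=(a,F_l(a,b))$. Since $G_1$ is a submersion, each $\alpha$ is a diffeomorphism onto an open set $O_j$. Take $b_j(a,t)=\beta(\alpha^{-1}(a),t)$ and $c_j(a)=h\,|\det D\alpha^{-1}(a)|$, omitting terms with $h=0$. Uniqueness of disintegration over $a$ gives the formula. ∎

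*Proof of Lemma II.4.* By Lemma II.3 we may assume $\nu=\varphi_*\lambda$ for a $d$-patch $\varphi$. The $Q_j$ of dimension above $d$ give no mass to the image of $\varphi$, and the patches of dimension below $d$ have $\nu$-null images. Hence $\nu$ is carried by the images of the $d$-patches $\beta_j$.

By Lemma A.2, we can partition $I^d$, up to a null set, into open cubes $C$ that $\varphi$ maps into one such image. The map $\beta_j^{-1}\circ\varphi$ is a diffeomorphism from $C$ onto an open set. Thus $\varphi_*(\lambda|_C)=(\beta_j)_*(h\lambda)$, where $h$ is continuous on that open set and zero elsewhere. Apply Lemma A.1. ∎

*Proof of Corollary II.5.* If $\nu$ is PAP, apply Lemma II.4 to the open dyadic cubes of $\mathbb R^m$. A nonnegative combination of their indicators is lower semicontinuous. The converse is Lemma A.1. ∎

## Appendix B: Proof of the de Finetti Theorem

### A. Finitely Many Observations Determine the Manifolds

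Let $\Pi$ be tame, fix $n\ge0$, and write $y=X_{1:n}$. Applying Lemma A.3 to the summands of $\mu_{n+1}$ gives
$$\mu_{n+1}=\sum_{j\ge1}(\alpha_j,\beta_j)_*(h_j\lambda),\tag{1}$$
with fibred patches from $I^{d_j}\times I^{e_j}$ to $\mathbb R^{mn}\times\mathbb R^m$.

For $y$ in the image of $\alpha_j$, let $Q^n_j(y)=\beta_j(\alpha_j^{-1}(y),\cdot)_*\lambda$. For other $y$, let $Q^n_j(y)=0$. Put $\rho_n(y)=\sum_j2^{-j}Q^n_j(y)$. Let $N_e(y)$ be the union of the images of those patches $\beta_j(\alpha_j^{-1}(y),\cdot)$ that have $e_j=e$.

**Lemma B.1.** *Almost surely, $(r_n)$ is a nondecreasing sequence of integers, and $r_n=R$ implies $P\ll\rho_n(y)$.*

*Proof.* Put $\Delta(y,x)=\dim(\mu_{n+1},(y,x))-\dim(\mu_n,y)$. The $j$-th summand of (1) lies on a $(d_j+e_j)$-patch. It projects to a summand of $\mu_n$ with a density on the $d_j$-patch $\alpha_j$. By Lemma II.2(2), $\Delta=e_j$ almost everywhere for this summand.

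Given $(P,y)$, the variable $X_{n+1}$ has law $P$. So for almost every $(P,y)$,
$$x\in N_{\Delta(y,x)}(y)\quad\text{for $P$-almost every }x.\tag{2}$$
Since $P$ is stratified, Lemma II.2(3) gives $\dim(P,x)\le\Delta(y,x)$ for $P$-almost every $x$. Therefore
$$r_{n+1}-r_n=\Delta(y,X_{n+1})-\dim(P,X_{n+1})$$
is a nonnegative integer.

For a finite set $J$ of indices, define $r(J)$ like $r_{|J|}$, using $(X_i)_{i\in J}$. The order of the indices is irrelevant because $\mu_{|J|}$ is symmetric. By exchangeability and the last display, $r(J)$ is almost surely monotone in $J$. In particular $r(J)\le R$ for all $J$.

If $r_n=R$, then $r(\{1,\dots,n,i\})=r_n$ for every $i>n$. This says that $\Delta(y,X_i)=\dim(P,X_i)$ for every $i>n$. Given $(P,y)$, these $X_i$ are i.i.d. with law $P$. So, almost surely on this event, $\Delta(y,\cdot)=\dim(P,\cdot)$ holds $P$-almost everywhere.

By (2), the $e$-dimensional part of $P$ is then carried by $N_e(y)$, and by Lemma II.2(2) it is $\ll H^e$. Each nonzero $Q^n_j(y)$ is equivalent to $H^{e_j}$ on its patch. Hence $P\ll\rho_n(y)$. ∎

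*Proof of Proposition IV.2.* Each summand of (1) is absolutely continuous with respect to $\mu_n(dy)\,Q^n_j(y)(dx)$. So almost surely $\pi_n=p(y,\cdot)\rho_n(y)$ for a Borel function $p$. The set $\{p(y,\cdot)=0\}$ is $\pi_n$-null, hence almost surely $P$-null. It follows that $P\ll\pi_n$ and $P\ll\rho_n(y)$ are almost surely equivalent. If $R<\infty$, Lemma B.1 gives the latter for some $n$.

Conversely, suppose $P\ll\rho_n(y)$. By Lemma II.2, $X_i\in N_{\dim(P,X_i)}(y)$ for all $i>n$. Each $\alpha_j^{-1}$ extends locally to an analytic map on an open subset of $\mathbb R^{mn}$. Thus, for $n'>n$, the point $X_{1:n'}$ lies in one of countably many fixed analytic images of open subsets of $\mathbb R^{mn+e}$, where $e=\sum_{n<i\le n'}\dim(P,X_i)$. Lemma II.2(3) gives $r_{n'}\le mn$. ∎

### B. Removing Redundant Coordinates

**Lemma B.2.** *Let $\Pi$ be tame, with $\Pr(R+\chi\le k)>0$. Then there are integers $r\ge0$ and $\epsilon\in\{0,1\}$ with $r+\epsilon\le k$, a dictionary on $I^r$, and a probability measure $\Lambda$ on pairs $(P,\theta)\in\mathcal P\times I^r$ such that:*

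- *the marginals of $\Lambda$ are $\ll\Pi$ and $\ll\lambda$, respectively;*
- *$P\ll\sum_jQ_j(\theta)$ almost surely;*
- *if $\epsilon=0$, then $P$ is almost surely a Borel function of $\theta$.*

*Proof.* Use Lemmas II.2, III.1 and B.1, together with countable additivity. They give integers $n,r,e$, a value $\epsilon\in\{0,1\}$ with $r+\epsilon\le k$, the image $Y$ of an $(r+e)$-patch, and a Borel function $f$, such that the following event $E$ has positive probability:
$$P\ll\rho_n(y),\qquad \sum_{i\le n}\dim(P,X_i)=e,\qquad \dim(\mu_n,y)=r+e,\qquad y\in Y,$$
and also $P=f(y)$ if $\epsilon=0$. This event depends only on $(P,y)$. On it, the law of $y$ is $\ll H^{r+e}|_Y$.

We next find $e$ coordinates of $y$ whose law remains absolutely continuous given $P$. For a coordinate projection $z:\mathbb R^{mn}\to\mathbb R^e$, put
$$D_z(P,\zeta)=\limsup_{l\to\infty}\frac{(z_*P^{\otimes n})(B(\zeta,2^{-l}))}{\lambda(B(\zeta,2^{-l}))}.$$
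This function is Borel. By differentiation of measures [9], $D_z(P,\cdot)$ is finite $\lambda$-almost everywhere, and $z_*P^{\otimes n}$ is absolutely continuous on the set where it is finite.

For fixed $P$, the part of $P^{\otimes n}$ where the dimensions sum to $e$ is a countable sum of measures $c\,\varphi_*\lambda$, with $\varphi$ a product patch of dimension $e$. Near every point, $z\circ\varphi$ is a diffeomorphism for some $z$. Hence, almost surely on $E$, some $z$ satisfies $D_z(P,z(y))<\infty$. Fix a $z$ for which this has positive probability, and shrink $E$ accordingly. On $E$, the law of $(P,z(y))$ is now $\ll\Pi\otimes\lambda$.

By Sard's theorem the critical values of $z|_Y$ are null, so $y$ is almost surely a regular point on $E$. Shrink $E$ again so that $y=\gamma(\theta,\zeta)$ lies in one analytic chart
$$\gamma:I^r\times Z\to Y,\qquad z(\gamma(\theta,\zeta))=\zeta,$$
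with $Z\subseteq\mathbb R^e$ open. On $E$, the law of $(\theta,\zeta)$ is $\ll\lambda$.

Disintegrate the law of $(P,\theta,\zeta)$ on $E$ as $\int\Lambda_\zeta\otimes\delta_\zeta\,d\zeta$. By uniqueness of disintegration, for almost every $\zeta$ the marginals of $\Lambda_\zeta$ are $\ll\Pi$ and $\ll\lambda$. Also, for almost every $\zeta$, the pair $(P,\gamma(\theta,\zeta))$ satisfies the conditions of $E$ almost everywhere for $\Lambda_\zeta$. Fix such a $\zeta$ with $\Lambda_\zeta$ finite and nonzero, and let $\Lambda$ be its normalization.

Finally, let $O_j$ be the interior of $\{\theta:\gamma(\theta,\zeta)\in\operatorname{im}\alpha_j\}$, and put
$$b_j(\theta,t)=\beta_j\big(\alpha_j^{-1}(\gamma(\theta,\zeta)),t\big).$$
This is a dictionary. By Lemma A.2, $Q_j(\theta)=Q^n_j(\gamma(\theta,\zeta))$ for almost every $\theta$. The three claims follow. ∎

### C. Programming the Weights

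Let $T\subset\ell^1$ be the set of probability vectors $(c_j)_{j\ge0}$. We use three standard results.

- *Jankov–von Neumann* [8]. A Borel relation between Polish spaces has a universally measurable selection on its projection.
- *Randomization* [6]. Every probability kernel into a Polish space has the form $\theta\mapsto g(\theta,\cdot)_*(\lambda|_I)$ with $g$ Borel.
- *Michael* [19]. Let $\Phi$ be a lower hemicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space. Every continuous selection of $\Phi$ on a closed subset extends to a continuous selection on the whole space.

**Lemma B.3.** *Let $k\ge1$, and let $\Pi$ be tame with $\Pr(R+\chi\le k)>0$. Then some nonzero measure is absolutely continuous with respect to both $\Pi$ and a basic prior with $k$ draws.*

*Proof.* Take the data of Lemma B.2. Close the dictionary under dyadic restriction in $t$, and add the entry $Q_0=\delta_0$ with $O_0=I^r$. Put
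$$\Phi(\theta)=\{c\in T: c_j=0\text{ whenever }\theta\notin O_j\}.$$
These sets are nonempty, closed and convex. To see that $\Phi$ is lower hemicontinuous, take $c\in\Phi(\theta)$ and move the mass of a small tail of $c$ to index $0$. The resulting vector has finite support, so it belongs to $\Phi(\theta')$ for all $\theta'$ near $\theta$.

By Lemma II.4, for $\Lambda$-almost every $(P,\theta)$ there is $c\in\Phi(\theta)$ with $P=\sum_jc_jQ_j(\theta)$. This relation is Borel, so we can select $c$ as a Borel function of $(P,\theta)$ outside a null set.

If $\epsilon=0$, then $c$ is almost surely a Borel function of $\theta$. If $\epsilon=1$, randomization realizes its conditional law given $\theta$ with one further uniform variable. In both cases, write $a=(\theta,u)\in I^r\times I^{k-r}$. Let $\eta\ll\lambda$ be the product of the law of $\theta$ and the uniform law of $u$. We obtain a Borel map $g:I^k\to T$ such that, for $a\sim\eta$, almost surely $g(a)\in\Phi(\theta)$, and the law of $\sum_jg_j(a)Q_j(\theta)$ is $\ll\Pi$.

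By Lusin's theorem, there is a compact $C\subset I^k$ with $\eta(C)>0$ on which $g$ is a continuous selection of $\Phi$. Michael's theorem extends $g|_C$ to a continuous selection $\tilde g$ on $I^k$. Put $G_{-1}=0$ and $G_j=\tilde g_0+\dots+\tilde g_j$. For $(v,t)\in I\times I^m$, define
$$F(a,v,t)=b_j(\theta,t_{1:e_j})\qquad\text{when }G_{j-1}(a)<v<G_j(a).\tag{3}$$

The conditions in (3) describe disjoint open sets whose union has full measure. On the $j$-th set, $\tilde g_j(a)>0$, so $\theta\in O_j$. Thus $F$ is well defined and analytic on this union.

The basic prior given by $F$ is the image of $\lambda|_{I^k}$ under $a\mapsto\sum_j\tilde g_j(a)Q_j(\theta)$. The image of $\eta|_C$ under the same map is nonzero and absolutely continuous with respect to this prior. It is also $\ll\Pi$, because $\tilde g=g$ on $C$. ∎

### D. Completing the Proof

*Proof of Theorem IV.1.* (2)⇒(1) is immediate.

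(1)⇒(4). Apply Theorem III.2 and Lemma III.1, noting that tameness passes to absolutely continuous priors.

(4)⇒(2). Call a Borel set $B\subseteq\mathcal P$ *covered* if $\Pi|_B$ is absolutely continuous with respect to a basic prior with $k$ draws. Choose covered sets $B_1,B_2,\dots$ whose union has maximal $\Pi$-measure.

Suppose its complement has positive measure. Conditioning $\Pi$ on the complement preserves (4), by Lemma III.1. Lemma B.3 then gives a nonzero measure $\nu\ll\Pi$, carried by the complement and absolutely continuous with respect to a basic prior. The set $\{d\nu/d\Pi>0\}$ is covered, which contradicts maximality. So the union has full measure, and a mixture of the corresponding basic priors dominates $\Pi$.

(2)⇒(3). Let the basic prior be $(a\mapsto K_a)_*\lambda$, and let $h$ be the density of $\Pi$. Then $\Pi=(a\mapsto K_a)_*(h(K_a)\lambda)$. Approximate $h(K_a)$ in $L^1(I^k)$ by probability densities that are constant on the cubes of a dyadic grid. After rescaling the cubes, each approximation gives a finite mixture of basic priors, which is basic.

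(3)⇒(2). If $\Pi_i\to\Pi$ in total variation, then $\Pi\ll\sum_{i\ge1}2^{-i}\Pi_i$.

It remains to treat the unbounded statement. A total variation limit of basic priors is dominated by a countable mixture of them, which is a PAP prior. A prior dominated by a PAP prior is tame with $R<\infty$, by Theorem III.2 and Lemma III.1.

Finally, let $\Pi$ be tame with $R<\infty$. Repeat the covering argument, allowing $k$ to depend on the covered set. The priors $\Pi(\cdot\mid B_1\cup\dots\cup B_N)$ converge to $\Pi$ in total variation. After adding unused draws, each is dominated by one basic prior, so by (2)⇒(3) it is a limit of basic priors. Hence so is $\Pi$. ∎

## Appendix C: Dominated Priors

*Proof of Theorem IV.3.* Clearly (2) implies (1), and (1) implies (3) by Theorem III.2. The last sentence of the theorem is Corollary II.5.

Assume (3), and choose a set of full $\Pi$-measure consisting of PAP measures dominated by $\rho$. By the Halmos–Savage theorem [20], a family dominated by a σ-finite measure has a countable subfamily with the same common null sets. Expand the members of such a subfamily by Lemma II.3, and close the resulting patches $\beta_j$ under dyadic restriction. Lemma II.4 and measurable selection give
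$$P=\sum_jc_j\,(\beta_j)_*\lambda\quad\text{almost surely},$$
for a random vector $c\in T$.

We realize $c$ by Skorokhod's construction. Take successively finer countable Borel partitions of $T$ with mesh tending to zero. To each cell of positive probability assign an open subinterval of $I$ of that length, so that the intervals are disjoint within a level and nested across levels.

The set $D$ of points lying in an interval at every level has full measure. For $u\in D$, the closures of the corresponding cells shrink to a point $g(u)$, since $T$ is complete. The map $g$ is continuous on $D$. It has the law of $c$, because it is the uniform limit of maps with the laws of the discretizations of $c$.

Put $G_{-1}=0$ and $G_j=g_0+\dots+g_j$. Let $W_j$ be the union of all open rectangles $U\times V\subseteq I^2$ such that
$$G_{j-1}(u)<v<G_j(u)\quad\text{for all }u\in U\cap D,\ v\in V.$$
The $W_j$ are disjoint because $D$ is dense. By continuity, the section of $W_j$ at any $u\in D$ is the whole interval $(G_{j-1}(u),G_j(u))$.

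Define $F(u,v,t)=\beta_j(t_{1:e_j})$ on $W_j\times I^m$, where $e_j$ is the dimension of $\beta_j$. Then $F$ is analytic on an open set of full measure. For $u\in D$, the closure that captures $u$ samples from $\sum_jg_j(u)(\beta_j)_*\lambda$. So the basic program with primitive $F$ implements $\Pi$. ∎
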